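# Many Classical Samples from Few Quantum Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a quantum algorithm that outputs $N$ samples of a finite random variable and, with high probability, runs the quantum circuit generating it (or its inverse) only $\widetilde O(\sqrt{ND})$ times. Here $D$ is the expected number of distinct values among $N$ samples. The output is $\delta$-close in total variation to $N$ i.i.d. samples, the dependence on $1/\delta$ is polylogarithmic, and no information on the distribution is needed. Consequently, any classical algorithm that makes $N$ adaptive calls to such sources and sees $M$ distinct query-answer pairs can be simulated with $\widetilde O(\sqrt{NM})$ quantum calls. For real variables of arbitrarily large finite support, $\widetilde O(\sqrt N)$ calls reproduce the distribution function of every monotone statistic of $N$ samples within a constant error. More generally, for every finite partial order on the outcomes, we determine the worst-case cost of simulating monotone tests with constant error. These bounds are optimal up to logarithmic factors. They count calls to the source, and we make no claim on running time.

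## 1 Introduction

A statistical procedure draws independent samples $X_1,\dots,X_N$ of a random variable $X$ and computes some function of them. When each sample comes from an expensive simulation, the cost of the procedure is measured by $N$. No classical method can reduce this cost by more than a constant factor for all procedures. Even for a coin, it takes $\Omega(N)$ tosses to distinguish the biases $0$ and $1/N$, so it takes $\Omega(N)$ tosses to imitate $N$ of them.

A quantum computer can run the simulation coherently, forward or backward. Following Hamoudi [Ham21], we call each such run a *quantum experiment*. That work showed that $\widetilde O(\sqrt N)$ quantum experiments estimate the mean of $X$ as accurately as $N$ samples, with no prior information on $X$. The mean is only one of the things that can be done with samples, and the known speedups for other tasks use their own algorithms. We ask whether the speedup can be obtained once for all procedures, by producing the samples themselves. We call *sample generator* a quantum algorithm whose output satisfies
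$$
d_{\mathrm{TV}}\big((\widetilde X_1,\dots,\widetilde X_N),(X_1,\dots,X_N)\big)\le\delta. \tag{1}
$$
We construct a generator whose cost is, up to logarithmic factors, the geometric mean of $N$ and of the number of distinct values in the sample. This is a quadratic speedup for every procedure on a fixed alphabet. On an alphabet of size $m$, the cost $\widetilde O(\sqrt{mN})$ is far below the $\widetilde\Theta(m\sqrt N)$ experiments needed to learn the distribution within distance $1/\sqrt N$ [vA21].

When the support is very large, all samples may be distinct and Equation (1) may require $\Omega(N)$ experiments. We then ask only that
$$
\big|\Pr[T(\widetilde X_1,\dots,\widetilde X_N)=1]-\Pr[T(X_1,\dots,X_N)=1]\big|\le\eta \tag{2}
$$
for every test $T$ that is monotone with respect to a given partial order on the outcomes. We determine the cost of this task, for constant $\eta$ and up to logarithmic factors, for every finite order. On the real line it is $\widetilde\Theta(\sqrt N)$. Thus the speedup for the mean extends to every monotone statistic.

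### 1.1 Related work

Quantum mean estimation starts with amplitude estimation [BHMT02] and was developed in [Mon15, Ham21]. Kothari and O'Donnell [KO23] removed the logarithmic overhead of [Ham21]. There are also speedups for multivariate means [CHJ22], probability vectors [vA21], nested expectations [BHSW25] and tests between two known distributions [Bel19]. The quantum bootstrap of [CMZ26] accelerates the averaging over resamples of a given data set. Each of these algorithms returns a specified quantity, rather than samples on which any procedure can be run.

The closest precedent for Equation (1) is the superreplication of gates [DSS15, CYH15]. There, $n$ uses of an unknown unitary of fixed dimension imitate almost $n^2$ parallel uses on most inputs. Our unitary has arbitrary dimension, and we obtain the near-optimal dependence on its output distribution. The classical analogue is sample amplification [AGSV20], which turns $n$ samples on $m$ letters into $n+\Theta(n/\sqrt m)$. A bound that resembles ours appears in [Ham22], in a model where one queries the weights of the distribution and requests fewer samples than there are letters. Quantum fast-forwarding [AS19] encodes the $N$-step distribution of a reversible Markov chain in a quantum state, but does not output a trajectory.

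We use several existing ideas. Our histogram estimator is Jordan's algorithm [Jor05, GAW19], applied to probabilities as in [vA21], with a Gaussian initial state as in [CGdW25]. Gaussian and Poisson observations are compared in [BCLZ04]. Signed kernels are used for statistical reductions in [LBP24], and unbiased estimation of analytic functions of a normal mean is studied in [Ste89]. The combination of stochastic dominance with an information distance comes from work on auctions [GHZ19, GHTZ21].

### 1.2 Contributions and organization

The model is defined in Section 2. We write $P$ for the distribution of $X$ and
$$D_N(P)=\sum_x\min\{1,N P(x)\}.$$
This is, within a factor $1-1/e$, the expected number of distinct values among $N$ samples. In the theorems, $\widetilde O$ hides a polynomial in $\log(N/\delta)$ or $\log(N/\eta)$. It hides no dependence on the alphabet or on the dimension of the circuit.

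Section 3 describes two ways of estimating a histogram, which are combined in Section 4.

**Theorem 4.2** (Restated). *Given a q-random variable with unknown distribution $P$, an integer $N\ge1$ and $\delta\in(0,1/2)$, there is a quantum algorithm whose output satisfies Equation (1). With probability at least $1-\delta$ it performs $\widetilde O\big(\sqrt{N D_N(P)}\big)$ quantum experiments.*

The generator also serves algorithms that choose adaptively which source to sample and when to stop.

**Theorem 4.3** (Restated). *Consider a classical algorithm making at most $N$ adaptive calls to a finite family of q-random variables. Let $\tau$ be the number of calls in its transcript and $M$ the number of distinct (source, value) pairs. For $\delta\in(0,1/2)$, a quantum algorithm can be coupled with it so that, with probability at least $1-\delta$, it outputs the same transcript using $\widetilde O(\sqrt{\tau M})$ quantum experiments.*

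For example, take a Markov chain with $M$ possible transitions, given by quantum circuits that sample one step. A whole trajectory of length $N$ costs $\widetilde O(\sqrt{NM})$ experiments, with no assumption of reversibility or mixing.

Section 5 treats a partially ordered set $E$ of outcomes. A test on $E^N$ is *$k$-alternating* if it changes value at most $k$ times along every increasing sequence. Monotone tests are $1$-alternating. Define
$$
\kappa_k(E)=\max\big\{|S| : S\subseteq E \text{ has no chain with more than } k\sqrt{|S|}\text{ elements}\big\}.
$$

**Theorems 5.5 and 6.3** (Restated). *Let $E$ be a known finite partially ordered set with $|E|\ge2$, and let $k,N\ge1$ be integers. The worst-case number of quantum experiments needed to satisfy Equation (2) with $\eta=1/10$ for all $k$-alternating tests is*
$$\widetilde\Theta\Big(\sqrt{N\min\{N,\kappa_k(E)\}}\Big).$$
*The lower bound has no logarithmic loss and holds for a single test known in advance.*

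Here are some cases. Each cost is capped at $N$ and given up to logarithmic factors.

| Outcomes | Tests | Cost |
|---|---|---|
| $m\ge2$ unordered letters | all | $\sqrt{mN}$ |
| at least two real numbers | monotone | $\sqrt N$ |
| more than $k^2$ real numbers | $k$-alternating | $k\sqrt N$ |
| $w\ge 2$ unrelated chains of length at least $w$ | monotone | $w\sqrt N$ |
| the grid $[n]^2$, $n\ge2$ | monotone | $n\sqrt N$ |

The last row shows that monotonicity gives no worst-case saving in two dimensions.

The lower bounds are proved in Section 6. We also show there that Theorem 4.2 is nearly optimal in a constant-factor neighborhood of every $P$ with $D_N(P)\ge C\log N$, for a universal constant $C$ (Theorem 6.2).

### 1.3 Proof overview

**Sample generator.** It suffices to produce independent Poisson counts with means about $NP(x)$. Rare values are drawn one at a time by amplitude amplification. For $m$ frequent values of comparable probability, $\widetilde O(\sqrt{mN})$ experiments estimate each $NP(x)$ with an error slightly below its Poisson fluctuation. Using these estimates as Poisson means fails, because the small excess variance becomes detectable over many coordinates. Instead, we make the estimation errors independent Gaussians of known variance and let them supply part of the sampling noise. The remaining noise must turn a Gaussian of unknown mean $\lambda$ into a Poisson variable of mean $\lambda$. We obtain an exact signed solution by evaluating the Poisson law at a complex parameter, and we prove that its negative mass is exponentially small.

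**Ordered outcomes.** The Greene–Kleitman theorem splits $E$ into $O(\kappa_k)$ single points and $O(\sqrt{\kappa_k}/k)$ chains. The generator decides which part each sample belongs to. Within a chain, we sample from an estimated distribution function. The true and simulated samples both lie between two perturbations that are close in Hellinger distance, so a test with few alternations rarely separates them.

**Lower bounds.** We hide a codeword in small biases of the distribution. It can be decoded from $N$ samples, while a suitable one-bit function of it is hard for quantum algorithms. If the distribution lives on a subset without long chains, an increasing sequence of typical samples can meet only a few codewords. The hard function then extends to a test with few alternations.

## 2 Model of input

We use the terminology of [Ham21], with values in any known finite set $E$. In place of the comparison and rotation oracles of that paper, we assume the standard evaluation oracle of [CHJ22, KO23], which can implement both.

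**Definition 2.1** (q-random variable). A *q-random variable* is a function $X:\Omega\to E$ on a finite probability space $(\Omega,p)$, given through two unitaries
$$U|\mathbf 0\rangle=\sum_{\omega\in\Omega}\sqrt{p(\omega)}\,|\omega\rangle,\qquad O_X|\omega\rangle|y\rangle=|\omega\rangle|y\oplus X(\omega)\rangle .$$
We write $P(x)=\Pr[X=x]$ and $P(A)=\Pr[X\in A]$.

**Definition 2.2** (Quantum experiment). A *quantum experiment* is one use of $U$, of $O_X$, or of an inverse or controlled version of them. Operations that do not depend on the input, including classical real arithmetic and randomness, are not counted.

The states $|\omega\rangle$ may contain unknown garbage. A classical sample costs two experiments, and any known function of $X$ is a q-random variable with constant overhead.

All error parameters lie in $(0,1/2)$. We write $\mathrm{Poi}(\lambda)$ for the Poisson distribution, and $g,g',g_x$ for independent standard Gaussians. The Hellinger distance between two densities is defined by $H^2=\frac12\int(\sqrt\rho-\sqrt{\rho'})^2$. Their $N$-fold products are at total variation distance at most $\sqrt{2N}\,H$. Finally, $D_t(P)$ is nondecreasing in $t$, with $D_t(P)\ge1$ and $D_{ct}(P)\le cD_t(P)$ for $c,t\ge1$. The main results that we import are stated in Appendix A.

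## 3 Histogram estimation

For $A\subseteq E$ and $P(A)\le q\le1$, let $X_{A,q}$ be the variable that equals each $x\in A$ with probability $P(x)/(4q)$, and a dummy symbol $\bot$ otherwise.

**Lemma 3.1** (Zoom). *Given $A$ and $q$, an algorithm performing $n$ experiments on $X_{A,q}$ can be simulated within total variation distance $\delta$ using $O\big(nq^{-1/2}\log\frac n{q\delta}\big)$ experiments on $X$.*

*Proof.* Let $\Pi$ project onto the states $|\omega\rangle$ with $X(\omega)\in A$. We must multiply $\Pi U|\mathbf 0\rangle$ by $\gamma=1/(2\sqrt q)$ and label the rest of the state with $\bot$. If $\gamma\le1$, rotating an ancilla does this exactly. Otherwise Theorem A.2 does it with relative error $\epsilon$. A rotation by an angle $O(\epsilon)$, in the plane of the two components, would make the result exact. The implemented unitary is therefore $O(\epsilon)$-close in operator norm to one generating $X_{A,q}$. Take $\epsilon=\Theta(\delta/n)$. ∎

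The first algorithm is used for rare values.

**Proposition 3.2** (Direct sampler). *For $A\subseteq E$ and $t\ge1$, there is an algorithm $\mathsf{Direct}(A,t,\delta)$ whose output is $\delta$-close in total variation to independent counts $\big(\mathrm{Poi}(tP(x))\big)_{x\in A}$. With probability at least $1-\delta$ it performs at most $\big(t\sqrt{P(A)}+\sqrt t\big)\,\mathrm{polylog}(t/\delta)$ experiments.*

*Proof.* Use Theorem A.1 to compute an estimate $a\ge0$ of $\sqrt{P(A)}$ with error $1/\sqrt t$, and set $q=\min\{1,(a+1/\sqrt t)^2\}$. On success, $\max\{P(A),1/t\}\le q\le O(P(A)+1/t)$. Draw $n\sim\mathrm{Poi}(4qt)$, take $n$ classical samples of $X_{A,q}$, and count each $x\in A$. These counts have the required distribution by Poisson splitting. Except with probability $\delta/3$ we have $n=O(qt+\log(1/\delta))$, and Lemma 3.1 gives the cost. ∎

The second algorithm is used for frequent values. It specifies the whole distribution of its error.

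**Proposition 3.3** (Gaussian histogram). *For $P(A)\le q\le1$ and $s\in(0,1)$, there is an algorithm $\mathsf{GaussHist}(A,q,s,\delta)$ whose output is $\delta$-close in total variation to $(P(x)+sg_x)_{x\in A}$. It performs at most $\big(\sqrt q/s+1/\sqrt q\big)\,\mathrm{polylog}\frac{|A|}{qs\delta}$ experiments.*

*Proof.* We give an algorithm of cost $O\big(\sqrt{\log(|A|/\delta)}/s+\log(1/\delta)\big)$ for any $s>0$. The proposition follows by running it on $X_{A,q}$ with noise $s/(4q)$ and multiplying the output by $4q$.

For an odd integer $G$, let $\Delta=\sqrt{2\pi/G}$ and $\Gamma=\{j\Delta: j\in\mathbb Z,\ |j|<G/2\}$. For each $x\in A$, prepare a register proportional to $\sum_{u_x\in\Gamma}e^{-s^2u_x^2}|u_x\rangle$. Suppose that we can apply the phase
$$|u\rangle\mapsto e^{i\sum_x u_xP(x)}|u\rangle. \tag{3}$$
We then apply the Fourier transform $|u_x\rangle\mapsto G^{-1/2}\sum_{y\in\Gamma}e^{-iu_xy}|y\rangle$ to each register, measure it, and add a uniform number from $[-\Delta/2,\Delta/2]$.

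The coordinates of the result are independent. On the cell around $y\in\Gamma$, the density of coordinate $x$ is
$$
\frac{\big|\Delta\sum_{u\in\Gamma}e^{-s^2u^2+iu(P(x)-y)}\big|^2}{2\pi\,\Delta\sum_{u\in\Gamma}e^{-2s^2u^2}} .
$$
Both sums are Riemann sums of Gaussian integrals. As $G\to\infty$, the density converges to that of $P(x)+sg$, uniformly for bounded $y$ and $P(x)\in[0,1]$. It therefore converges in total variation, uniformly in $P$. We fix $G$ so large that the joint error is at most $\delta/2$. The number of experiments will not depend on $G$.

It remains to implement (3). The distribution of $u_x$ tends to a Gaussian of variance $1/(4s^2)$. Hence, for large $G$ and some $t=O(\sqrt{\log(|A|/\delta)}/s)$, the component with $\|u\|_\infty>t$ has norm at most $\delta/10$. For the other $u$, apply $U$ and rotate a qubit so that it equals $1$ with probability $(1+u_{X(\omega)}/t)/2$, where $u_x=0$ for $x\notin A$. Its overall probability of being $1$ is $\frac12+\frac1{2t}\sum_xu_xP(x)$. Theorem A.3 with time $2t$ implements (3), up to a global phase and error $\delta/10$, with $O(t+\log(1/\delta))$ experiments. ∎

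## 4 Sample generator

The next lemma converts a Gaussian observation into a Poisson observation with the same unknown mean.

**Lemma 4.1** (From Gaussian to Poisson). *For every $s>0$ there is a randomized map $\Phi_s:\mathbb R\to\{0,1,2,\dots\}$ such that, whenever $b\ge1$, $\lambda\ge2b^2$ and $s^2\le\lambda/(32b^2)$,*
$$d_{\mathrm{TV}}\big(\Phi_s(\lambda+sg'),\mathrm{Poi}(\lambda)\big)\le4e^{-b^2/6}.$$

*Proof.* For $w\in\mathbb C$ let $\pi_w(n)=e^{-w}w^n/n!$. Then $\sum_n\pi_w(n)=1$ and $\sum_n|\pi_w(n)|=e^{|w|-\operatorname{Re}w}$. For real $z$, define
$$K_z(n)=\mathbb E\big[\pi_{z+isg}(n)\big].$$
These numbers are real by the symmetry of $g$, and they sum to $1$. Let $\nu(z)$ be their total negative mass. The map $\Phi_s(z)$ outputs $n$ with probability $\max\{K_z(n),0\}/(1+\nu(z))$. This distribution is at $\ell_1$-distance $2\nu(z)$ from $K_z$.

Put $Z=\lambda+sg'$ and $\xi=s(g'+ig)$. The variable $\xi$ is rotation invariant and $w\mapsto\pi_w(n)$ is entire. The mean value property gives
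$$\mathbb E[K_Z(n)]=\mathbb E[\pi_{\lambda+\xi}(n)]=\pi_\lambda(n).$$
The distance in the lemma is therefore at most $\mathbb E[\nu(Z)]$.

First, fix $z\ge\lambda/2$ and let $a=s^2/z$. We have $b\le\sqrt z$ and $a\le1/(16b^2)$. Write
$$\pi_{z+isg}(n)=\pi_z(n)\,e^{\zeta},\qquad \zeta=-isg+n\ln(1+isg/z).$$
Suppose that $|n-z|\le b\sqrt z$, so that $n\le2z$. Since $|\ln(1+iy)-iy|\le y^2/2$ for real $y$,
$$|\zeta|\le b\sqrt a\,|g|+ag^2\le\frac{|g|}4+\frac{g^2}{16}\le\frac14+\frac{g^2}8 .$$
Thus $|\mathbb E e^\zeta-1|\le e^{1/4}\sqrt{4/3}-1<1$, and $K_z(n)>0$.

The negative mass is consequently carried by $W=\{n:|n-z|>b\sqrt z\}$. The Chernoff bound gives $\pi_z(W)\le2e^{-b^2/3}$. By the Cauchy–Schwarz inequality and the identity $\sum_n\pi_z(n)(1+y^2)^n=e^{zy^2}$,
$$
\nu(z)\le\mathbb E\sum_{n\in W}\pi_z(n)\,|1+isg/z|^n\le\sqrt{\pi_z(W)}\;\mathbb E\big[e^{ag^2/2}\big]\le2e^{-b^2/6}.
$$

Secondly, consider the event $Z<\lambda/2$, whose probability is at most $e^{-\lambda^2/(8s^2)}\le e^{-8b^4}$. For $w=\lambda+\xi$, the inequality $|w|\le(|w|^2+\lambda^2)/(2\lambda)$ gives $|w|-\operatorname{Re}w\le|\xi|^2/(2\lambda)$. Moreover $\mathbb E e^{|\xi|^2/\lambda}=(1-2s^2/\lambda)^{-1}\le2$. By Cauchy–Schwarz again,
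$$
\mathbb E\big[\nu(Z)\mathbf 1_{Z<\lambda/2}\big]\le\mathbb E\big[e^{|\xi|^2/(2\lambda)}\mathbf 1_{Z<\lambda/2}\big]\le\sqrt2\,e^{-4b^4}\le2e^{-b^2/6}.
$$
Adding the two contributions proves the lemma. ∎

The generator first sorts the values by approximate probability. It then produces their counts with fresh experiments.

> **Algorithm 1: Sample generator, $\mathsf{Generate}(X,N,\delta)$.**
>
> 1. Set $L=\lceil C\log(N/\delta)\rceil$ for a large constant $C$. Let $N'=2^J$ be the least power of two that is at least $2N+L$. Set $A_0=E$. All subroutines use the error parameter $e^{-L}$.
> 2. For $j=1,\dots,J$, run $\mathsf{Direct}(A_{j-1},2^j)$. Let $H_j$ be the set of values with count at least $L$, and set $A_j=A_{j-1}\setminus H_j$.
> 3. For each nonempty $H_j$:
>    - (a) Set $s_j=\frac14\sqrt{N'/2^j}$ and $q_j=\min\{1,4L|H_j|/2^j\}$.
>    - (b) Compute $(y_x)_{x\in H_j}$ with $\mathsf{GaussHist}(H_j,q_j,s_j/N')$.
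>    - (c) Set $n_x=\Phi_{s_j}(N'y_x)$, independently for each $x\in H_j$.
> 4. Compute $(n_x)_{x\in A_J}$ with $\mathsf{Direct}(A_J,N')$.
> 5. Shuffle uniformly the list containing $n_x$ copies of each $x$, and output its first $N$ entries. If the list is too short, output anything.

**Theorem 4.2** (Sample generator). *Let $X$ be a q-random variable with distribution $P$, let $N\ge1$ and $\delta\in(0,1/2)$. The output of Algorithm 1 is $\delta$-close in total variation to $N$ independent samples of $X$. With probability at least $1-\delta$, the algorithm performs $\widetilde O\big(\sqrt{ND_N(P)}\big)$ quantum experiments.*

*Proof.* Call the partition of step 2 *good* if, for every $j$,
$$
P(x)\le 2L/2^j\ \text{ for } x\in A_j,\qquad P(x)\ge L/2^{j+1}\ \text{ for }x\in H_j. \tag{4}
$$
The first condition is trivial for $j=0$. Consider round $j$ with exact Poisson counts, and put $\lambda=2^jP(x)$. There are at most $2^j$ values with $\lambda>2L$, and each has count below $L$ with probability $e^{-\Omega(L)}$. A value with $\lambda<L/2$ has count at least $L$ with probability at most $\lambda\Pr[\mathrm{Poi}(\lambda)\ge L-1]\le\lambda e^{-\Omega(L)}$, and these means sum to at most $2^j$. The partition is therefore good except with probability $N'e^{-\Omega(L)}$. Fix a good partition.

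We first analyze the output. Since $H_j\subseteq A_{j-1}$, Equation (4) gives $P(H_j)\le q_j$. By Proposition 3.3, up to error $e^{-L}$ for each $j$, the variables $N'y_x$ are independent and distributed as $\lambda_x+s_jg_x$, where $\lambda_x=N'P(x)$. With $b^2=L/4$ we have
$$\lambda_x\ge N'L/2^{j+1}=32b^2s_j^2\qquad\text{and}\qquad\lambda_x\ge L/2=2b^2 .$$
Lemma 4.1 applies to each of the at most $N'$ values in $\bigcup_jH_j$. Together with Proposition 3.2 for step 4, this shows that $(n_x)_{x\in E}$ is $N'e^{-\Omega(L)}$-close to independent $\mathrm{Poi}(N'P(x))$ counts.

Such counts form the histogram of $\mathrm{Poi}(N')$ independent samples of $X$. Given its length, the shuffled list is i.i.d. with law $P$. Its length is less than $N$ with probability at most $e^{-L/8}$. The total error is at most $\delta$ when $C$ is large enough.

We now count the experiments. Let $D'=D_{N'}(P)=O(L\,D_N(P))$. By (4),
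$$P(A_j)\le\sum_x\min\{P(x),2L/2^j\}\le 2LD'/2^j .$$
Each call to $\mathsf{Direct}$ thus costs $\widetilde O(\sqrt{N'D'})$, except with probability $e^{-L}$. Every $x\in H_j$ satisfies $N'P(x)\ge1$, so $|H_j|\le D'$. Each call to $\mathsf{GaussHist}$ costs
$$\widetilde O\big(N'\sqrt{q_j}/s_j+1/\sqrt{q_j}\big)=\widetilde O\big(\sqrt{N'|H_j|}\big)\le\widetilde O\big(\sqrt{N'D'}\big).$$
There are at most $2J+1$ calls in total. ∎

Next, consider a finite family of q-random variables $(X_a)_a$, called *sources*, with distributions $P_a$. A classical algorithm repeatedly selects a source, based on its past observations and private randomness, and receives a fresh sample from it. Its *transcript* is the sequence of (source, value) pairs.

**Theorem 4.3** (Adaptive simulation). *Suppose that the classical algorithm makes at most $N$ calls. Let $\tau$ be the length of its transcript and $M$ the number of distinct pairs in it. For $\delta\in(0,1/2)$, there is a quantum algorithm and a coupling under which, with probability at least $1-\delta$, it outputs the same transcript and performs at most $\sqrt{\tau M}\,\mathrm{polylog}(N/\delta)$ quantum experiments.*

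*Proof.* Run the classical algorithm and answer its calls from one buffer per source. When a call finds a buffer empty, refill it with Algorithm 1 and error $\delta'=\delta/(3N)$. The successive batches for a source have sizes $1,2,4,\dots$.

Couple each potential batch, independently of the others, with an ideal i.i.d. batch. The classical algorithm run on the ideal batches has the correct transcript distribution. Say that a batch of size $n$ for source $a$ is *bad* if one of the following holds, for a large constant $C$:

- It differs from the ideal batch.
- Its cost exceeds the bound of Theorem 4.2.
- The ideal batch has fewer than $D_n(P_a)/(C\log(1/\delta'))$ distinct values.

The first two events have probability at most $\delta'$ each. The third is impossible if $D_n(P_a)\le C\log(1/\delta')$. Otherwise, the number of distinct values is a sum of negatively associated indicators with mean at least $(1-1/e)D_n(P_a)$, and the Chernoff bound [DR98] gives probability at most $\delta'$. The ideal run opens at most $N$ batches, and each batch is independent of the decision to open it. Hence no opened batch is bad, except with probability $\delta$.

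In that case the transcripts agree. Suppose that source $a$ is called $n_a\ge1$ times and shows $m_a$ distinct values. Its last batch has size $n\le n_a$. If $n\ge2$, the preceding batch was read entirely, so
$$D_n(P_a)\le2D_{n/2}(P_a)=O\big(m_a\log(1/\delta')\big).$$
The same bound is trivial for $n=1$. Source $a$ therefore costs $\widetilde O(\sqrt{n_am_a})$, and $\sum_a\sqrt{n_am_a}\le\sqrt{\tau M}$. ∎

## 5 Ordered outcomes

In this section $E$ carries a known partial order $\preceq$, and $E^N$ is ordered coordinatewise. The *height* of a set is the number of elements in its longest chain.

**Definition 5.1** (Alternation). Let $S\subseteq E^N$. A function $T:S\to\{0,1\}$ is *$k$-alternating* if its value changes at most $k$ times along every chain of $S$. It is a *test* if $S=E^N$.

We use the usual representation of such functions as parities of monotone functions (see [BCOST15]).

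**Lemma 5.2.** *If $T:S\to\{0,1\}$ is $k$-alternating, there is a nondecreasing function $r:E^N\to\{0,\dots,k+1\}$ such that $T=r\bmod2$ on $S$.*

*Proof.* Let $r(x)$ be the largest length of a chain $x^1\preceq\dots\preceq x^r\preceq x$, with all $x^j\in S$, on which $T$ takes the values $1,0,1,\dots$. The empty chain is allowed. This function is nondecreasing and at most $k+1$. If $x\in S$ and $T(x)\ne r(x)\bmod 2$, then appending $x$ gives a longer such chain, a contradiction. ∎

The next lemma estimates the distribution functions of $w$ chains together. Treating them separately would cost a factor $w$ instead of $\sqrt w$.

**Lemma 5.3** (Chain estimation). *Let $C_1,\dots,C_w\subseteq E$ be disjoint chains and $F_i(x)=\Pr[X\in C_i,\ X\preceq x]$. With probability at least $1-\delta$, one can estimate all the numbers $\sqrt{F_i(x)}$, for $x\in C_i$, within error $\epsilon$ using $(\sqrt w/\epsilon)\,\mathrm{polylog}\frac w{\epsilon\delta}$ experiments.*

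*Proof.* We first recall how a dyadic decomposition estimates the distribution function of a totally ordered variable within error $\gamma$, at cost $\gamma^{-1}\mathrm{polylog}\frac1{\gamma\delta}$. Draw $O(\gamma^{-1}\log\frac1{\gamma\delta})$ classical samples. View them as quantiles of uniform points of $[0,1]$. Except with probability $\delta/2$, these points hit each of $\lceil4/\gamma\rceil$ equal subintervals. Every gap left by the sampled values then has probability at most $\gamma/2$.

Take the sampled values and the gaps as the leaves of a balanced binary tree with $K$ levels. At each level, Proposition 3.3 with $q=1$ estimates the probabilities of all nodes within $\gamma/(2K)$. An initial segment is a union of at most $K$ nodes and part of one gap, so its probability is known within $\gamma$.

We now proceed in stages $t=1,\frac14,\frac1{16},\dots$, as long as $t\ge\epsilon^2$. We maintain initial segments $S_i\subseteq C_i$ with $P(S_i)\le t$, starting from $S_i=C_i$. Let $A=\bigcup_iS_i$ and $q=\min\{1,wt\}$. Order the values of $X_{A,q}$ by concatenating the segments and placing $\bot$ last. For $x\in S_i$, the number $F_i(x)/(4q)$ is a difference of two values of its distribution function. We can thus compute estimates $\widehat F_i(x)$ with error $\epsilon\sqrt t/8\le t/8$. By Lemma 3.1, the cost up to logarithmic factors is
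$$\frac q{\epsilon\sqrt t}\cdot\frac1{\sqrt q}\le\frac{\sqrt w}\epsilon .$$

Shorten $S_i$ so that it ends at its last element with $\widehat F_i(x)\le t/8$, or make it empty if there is none. The new segment has probability at most $t/4$. Each removed element has $\widehat F_i(x)>t/8$, and hence
$$\Big|\sqrt{\widehat F_i(x)}-\sqrt{F_i(x)}\Big|\le\frac{\epsilon\sqrt t/8}{\sqrt{t/8}}\le\epsilon .$$
Once $t<\epsilon^2$, we use the estimate $0$ for the remaining elements. A union bound over the $O(\log(1/\epsilon))$ stages finishes the proof. ∎

Let $\Theta\in[0,\pi/2]$ be a random angle with $\Pr[\Theta\le\theta]=\sin^2\theta$. Its density vanishes at both endpoints, which makes it nearly invariant under small shifts.

**Lemma 5.4.** *If $0<\epsilon\le1$ and $t\ge\epsilon$, then $H^2(\Theta,\Theta\pm t)\le8t^2\ln(e/\epsilon)$.*

*Proof.* The bound is trivial for $t\ge1/e$, so assume $t<1/e$. The density $\rho(\theta)=\sin(2\theta)\mathbf 1_{[0,\pi/2]}(\theta)$ is $2$-Lipschitz on $\mathbb R$. Therefore
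$$\big(\sqrt{\rho(\theta)}-\sqrt{\rho(\theta-t)}\big)^2\le\min\{2t,\ 4t^2/\rho(\theta)\}.$$
On $[t,\pi/2-t]$ we use $\rho(\theta)\ge\frac4\pi\min\{\theta,\frac\pi2-\theta\}$, which bounds the integral by $2\pi t^2\ln(1/t)$. The rest of the two supports has length $3t$ and contributes at most $6t^2$. Thus $H^2\le3t^2+\pi t^2\ln(1/t)$. The other sign is symmetric. ∎

For a chain $C$ and any function $\alpha:C\to\mathbb R$, let $Q_\alpha(\theta)$ be the least $x\in C$ with $\alpha(x)\ge\theta$, or the top of $C$ if there is none. Inclusion of the sets being minimized gives
$$
\|\widehat\alpha-\alpha\|_\infty\le t\quad\Longrightarrow\quad Q_\alpha(\theta-t)\preceq Q_{\widehat\alpha}(\theta)\preceq Q_\alpha(\theta+t). \tag{5}
$$

> **Algorithm 2: Ordered generator, $\mathsf{OrdGenerate}(X,N,k,\eta)$.**
>
> 1. Set $\kappa=\kappa_k(E)$. If $\kappa\ge N$, output $N$ classical samples and stop.
> 2. Set $h=\lfloor k\sqrt\kappa\rfloor+1$ and take the chain partition of Theorem A.4. Let $C_1,\dots,C_w$ be its chains with at least $h$ elements. The *blocks* are these chains and the singletons of all other elements.
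> 3. Use Algorithm 1, with error $\eta/8$, to generate $N$ samples $B_1,\dots,B_N$ of the block containing $X$.
> 4. Apply Lemma 5.3 to the order and to its reverse, each with failure probability $\eta/8$ and with an error $\epsilon$ chosen below. For $x\in C_i$, this gives a nonnegative estimate of
> $$v_i(x)=\Big(\sqrt{\Pr[X\in C_i,\ X\succ x]},\ \sqrt{\Pr[X\in C_i,\ X\preceq x]}\Big).$$
> Let $\widehat\alpha_i(x)\in[0,\pi/2]$ be the polar angle of the estimate, or $0$ if the estimate is zero.
> 5. Draw independent copies $\Theta_1,\dots,\Theta_N$ of $\Theta$. If $B_l$ is a singleton, let $\widetilde X_l$ be its element. If $B_l=C_i$, set $\widetilde X_l=Q_{\widehat\alpha_i}(\Theta_l)$.

**Theorem 5.5** (Ordered generator). *Let $X$ be a q-random variable with values in a known finite partially ordered set $E$. Let $k,N\ge1$ be integers and $\eta\in(0,1/2)$. The output of Algorithm 2 satisfies Equation (2) for every $k$-alternating test. The algorithm can be implemented with*
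$$\widetilde O\Big(\tfrac1\eta\sqrt{N\min\{N,\kappa_k(E)\}}\Big)$$
*quantum experiments in the worst case.*

*Proof.* We may assume $\kappa<N$. Let $S$ be a largest subset of height at most $h$. If $|S|\ge h^2/k^2$, then its height is at most $k\sqrt{|S|}$, which gives the contradiction $\kappa\ge h^2/k^2>\kappa$. By Theorem A.4, the chain partition thus satisfies
$$\sum_C\min\{|C|,h\}=|S|<h^2/k^2.$$
Since $h\le2k\sqrt\kappa$, there are at most $4\kappa$ blocks, and
$$w\le h/k^2\le2\sqrt\kappa/k. \tag{6}$$

The block variable has $D_N\le4\kappa$. We interrupt step 3 if it exceeds the resulting bound $\widetilde O(\sqrt{N\kappa})$ of Theorem 4.2. At the price of a total error $\eta/2$, we may assume that the $B_l$ are exact independent samples and that step 4 succeeds. Fix the estimates of step 4. If $w=0$ there is nothing more to prove.

For a chain with $P(C_i)>0$, let $\alpha_i(x)$ be the polar angle of $v_i(x)$. Then $\sin^2\alpha_i(x)=\Pr[X\preceq x\mid X\in C_i]$, so $Q_{\alpha_i}(\Theta)$ has the law of $X$ conditioned on $C_i$. The vector $v_i(x)$ has norm $\sqrt{P(C_i)}$ and is estimated within $\sqrt2\,\epsilon$. Consequently,
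$$\|\widehat\alpha_i-\alpha_i\|_\infty\le t_i:=3\epsilon/\sqrt{P(C_i)} .$$
Indeed, the angular error is at most $\arcsin\big(\sqrt2\epsilon/\sqrt{P(C_i)}\big)$ when this argument is less than $1$, and $t_i\ge\pi/2$ otherwise.

Define $\mathbf X,\mathbf X^-,\mathbf X^+\in E^N$ as in step 5, replacing $Q_{\widehat\alpha_i}(\Theta_l)$ with $Q_{\alpha_i}(\Theta_l)$, $Q_{\alpha_i}(\Theta_l-t_i)$ and $Q_{\alpha_i}(\Theta_l+t_i)$ respectively. The vector $\mathbf X$ consists of $N$ independent samples of $X$. By (5), both $\mathbf X$ and the output $\widetilde{\mathbf X}$ lie between $\mathbf X^-$ and $\mathbf X^+$.

Compare the pair $(B_l,\Theta_l)$ with the pair whose angle is shifted by $t_i$ on block $C_i$ and is unchanged on singletons. By Lemma 5.4, their squared Hellinger distance is at most
$$\sum_iP(C_i)\cdot8t_i^2\ln(e/\epsilon)\le72\,w\epsilon^2\ln(e/\epsilon).$$
The same holds for the shifts $-t_i$. Hence $d_{\mathrm{TV}}(\mathbf X^\pm,\mathbf X)\le12\epsilon\sqrt{wN\ln(e/\epsilon)}$.

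Let $T$ be a $k$-alternating test and let $r$ be given by Lemma 5.2. If $T(\widetilde{\mathbf X})\ne T(\mathbf X)$, then $r(\mathbf X^+)\ge r(\mathbf X^-)+1$. Therefore
$$
\Pr\big[T(\widetilde{\mathbf X})\ne T(\mathbf X)\big]\le\mathbb E\,r(\mathbf X^+)-\mathbb E\,r(\mathbf X^-)\le24(k+1)\,\epsilon\sqrt{wN\ln(e/\epsilon)} .
$$
By (6) we have $kw\le2\sqrt N$. The last expression is then at most $\eta/2$ for $\epsilon=\eta/\big(Ck\sqrt{wN\log(N/\eta)}\big)$ with a large constant $C$. With this choice, step 4 costs $\widetilde O(\sqrt w/\epsilon)=\widetilde O(kw\sqrt N/\eta)$, which is $\widetilde O(\sqrt{N\kappa}/\eta)$ by (6). ∎

**Corollary 5.6** (Monotone statistics). *If $X$ is a real-valued q-random variable, then $\widetilde O(\sqrt N/\eta)$ quantum experiments produce a vector $\widetilde{\mathbf X}$ such that, for every coordinatewise nondecreasing $f:\mathbb R^N\to\mathbb R$ and every real $t$,*
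$$\big|\Pr[f(\widetilde{\mathbf X})\ge t]-\Pr[f(X_1,\dots,X_N)\ge t]\big|\le\eta .$$

*Proof.* A total order has $\kappa_1=1$, and the test $\mathbf 1_{f\ge t}$ is monotone. ∎

The function $f$ need not be symmetric or continuous, and there is no moment assumption. It can be a trimmed mean, the completion time of a queue with $N$ random service times, or a shortest-path length in a graph with $N$ random nonnegative edge lengths.

For the empirical mean, take $N=\lceil9n^2/\log^2(1/\delta)\rceil$ with $n\ge\log(1/\delta)$, and $\eta=1/20$. Let $\sigma^2$ be the variance of $X$. By Chebyshev's inequality, the median of $O(\log(1/\delta))$ runs has error at most $\sigma\log(1/\delta)/n$ with probability $1-\delta$. This costs $\widetilde O(n)$ experiments and recovers the sub-Gaussian rate of [Ham21] up to logarithmic factors.

## 6 Lower bounds

In this section, the cost of an algorithm is its worst-case number of experiments. Both lower bounds use the same problem.

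### 6.1 A hidden codeword

Given distributions $A_1,B_1,\dots,A_m,B_m,R$ on $E$, integers $M,K\ge1$ and $z\in\{-1,1\}^m$, define
$$
P_z=\frac1{2mK}\sum_{i=1}^m\Big[\Big(1-\frac{z_i}M\Big)A_i+\Big(1+\frac{z_i}M\Big)B_i\Big]+\Big(1-\frac1K\Big)R. \tag{7}
$$

**Lemma 6.1.** *For every $m\ge1$ there are a code $\mathcal C\subseteq\{-1,1\}^m$ of minimum distance at least $m/4$ and a function $f:\mathcal C\to\{0,1\}$ with the following property. Any algorithm that computes $f(z)$ with probability at least $2/3$, from every q-random variable with law $P_z$ and $z\in\mathcal C$, performs $\Omega(mM\sqrt K)$ experiments.*

*Proof.* The greedy construction gives such a code with $|\mathcal C|\ge2^{0.18m}$. The multilinear polynomials of degree at most $m/50$ span a space of dimension at most $2^{0.15m}$. Some nonzero $\phi:\mathcal C\to\mathbb R$ is therefore orthogonal to all of them. Let $f=\mathbf 1_{\phi>0}$. A polynomial $p$ within $1/3$ of $f$ on $\mathcal C$ satisfies $\sum_z\phi(z)(p(z)-\frac12)>0$, so its degree exceeds $m/50$. By Theorem A.5(a), $f$ has quantum query complexity $\Omega(m)$.

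Encode each $z_i$ by $2M$ bits, of which $M+z_i$ equal $1$. Encode each of these bits by $K$ pairs of bits. All pairs are $00$ except one, which is $10$ for the bit $0$ and $01$ for the bit $1$. By Theorem A.5(b,c), computing $f(z)$ from this string takes $\Omega(mM\sqrt K)$ queries.

Let $\omega$ consist of the position of a uniformly random pair, together with independent samples from all the $A_i$, all the $B_i$ and $R$. The unitary $U$ does not depend on the string. If the selected pair belongs to the encoding of $z_i$, let $X(\omega)$ be the sample from $A_i$, $B_i$ or $R$ according to whether the pair is $10$, $01$ or $00$. Then $X$ has law $P_z$, and an experiment costs at most four queries. ∎

### 6.2 Sample generation

The next result applies to a neighborhood of $P$ on which $D_N$ varies by at most a constant factor.

**Theorem 6.2.** *There is a constant $C$ such that the following holds for all $N\ge2$ and all $P$ with $D_N(P)\ge C\log N$. Suppose that an algorithm satisfies Equation (1) with $\delta=1/10$ for every q-random variable whose law lies pointwise between $P/2$ and $3P/2$. Then it performs $\Omega\big(\sqrt{ND_N(P)/\log N}\big)$ experiments on one of them.*

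*Proof.* Let $p_0=280^2/N$. Each value of probability at least $p_0$ forms its own group. Merge the other values greedily into groups of mass in $[p_0,2p_0)$, leaving a remainder of mass less than $p_0$. Each group and the remainder contribute $O(1)$ to $D_N(P)$, so there are $\Omega(D_N(P))$ groups. By the pigeonhole principle, there are $p\ge p_0$ and $2m$ groups of mass in $[p,2p)$, where $m=\Omega(D_N(P)/\log N)$ and $m\ge1$.

Let $A_i,B_i$ be the conditional laws of $P$ on these groups. Set
$$K=\lceil1/(2mp)\rceil,\qquad M=\lfloor\sqrt{Np}/140\rfloor\ge2 .$$
Since $2mp\le1$, we have $p/2\le1/(2mK)\le p$. We can therefore choose $R$ so that the right side of (7) equals $P$ at $z=0$. Every $P_z$ then lies between $P/2$ and $3P/2$.

Consider the vector of the $2m$ group counts in $N$ samples from $P_z$. Its expected $\ell_1$-deviation from its mean is at most $2m\sqrt{3Np}$. The means for two different codewords are at $\ell_1$-distance at least $mNp/(2M)$. By Markov's inequality, decoding to the nearest mean fails with probability at most $8\sqrt3M/\sqrt{Np}\le1/10$. The generator thus yields $z$, and hence $f(z)$, with probability at least $4/5$. Lemma 6.1 gives the bound $\Omega(mM\sqrt K)=\Omega(\sqrt{mN})$. ∎

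### 6.3 Alternating tests

**Theorem 6.3.** *Let $E$ be a finite partially ordered set with $|E|\ge2$, and let $k,N\ge1$ be integers. There is a $k$-alternating test $T$ on $E^N$ with the following property. Any algorithm whose acceptance probability is within $1/10$ of $\Pr[T(X_1,\dots,X_N)=1]$, for every q-random variable $X$ on $E$, performs $\Omega\big(\sqrt{N\min\{N,\kappa_k(E)\}}\big)$ experiments.*

*Proof.* Put $\kappa=\kappa_k(E)$, $c=1200$ and $m=\lfloor\min\{\kappa/2,N/c^2\}\rfloor$.

Suppose first that $m<c^2$. Then $\min\{N,\kappa\}=O(1)$, and it suffices to prove a bound $\Omega(\sqrt N)$. Choose $a,b\in E$ with $b\not\preceq a$, and let $T$ accept when some sample is $\succeq b$. This test is monotone. It never accepts the point mass at $a$, and it accepts with probability at least $1-1/e$ when mass $1/N$ is moved to $b$. Simulating it solves search among $N$ items, so Theorem A.5(b) applies.

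Assume now that $m\ge c^2$. Take a set of size $\kappa$ and height $h_0\le k\sqrt\kappa$. Partition it into $h_0$ levels according to the length of the longest chain ending at each element. Its $h=\lceil2mh_0/\kappa\rceil$ largest levels contain at least $2m$ elements, and
$$h\le k\sqrt{2m}+1\le3k\sqrt m .$$
Keep a set $S$ of $2m$ such elements. Numbering the retained levels in order gives a function $\ell:S\to\{1,\dots,h\}$ that is strictly increasing along $\prec$. List $S$ by nondecreasing level as $a_1,b_1,\dots,a_m,b_m$. Then $\sum_i(\ell(b_i)-\ell(a_i))\le h$.

Use (7) with $K=1$, with $A_i,B_i$ the point masses at $a_i,b_i$, and with $M=\lfloor\sqrt{N/m}/c\rfloor\ge1$. Note that
$$c\sqrt{mN}\le N/M\le2c\sqrt{mN}.$$
For $x\in S^N$, let $\mathrm{hist}(x)$ be its histogram and $\Lambda(x)=\sum_l\ell(x_l)$. Let $\Lambda_0$ be the mean of $\Lambda$ under the uniform distribution on $S^N$. Say that $x$ is *typical for* $z\in\mathcal C$ if
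$$
\|\mathrm{hist}(x)-NP_z\|_1\le\frac N{8M}\qquad\text{and}\qquad|\Lambda(x)-\Lambda_0|\le6h\sqrt N. \tag{8}
$$

Draw $x$ from $P_z^N$. The expected value of the first deviation is at most $\sqrt{2mN}$, so the first condition fails with probability at most $1/100$. The mean of $\Lambda(x)$ differs from $\Lambda_0$ by at most $Nh/(2mM)\le h\sqrt N$, and its standard deviation is at most $h\sqrt N/2$. By Chebyshev's inequality, the second condition also fails with probability at most $1/100$.

Let $x,x'$ be typical for different codewords $z,z'$. Since $\|NP_z-NP_{z'}\|_1\ge N/(2M)$, their histograms are at distance at least $N/(4M)$. Thus $x$ and $x'$ differ in at least $N/(8M)$ coordinates. In particular, the typical sets are disjoint. If moreover $x\preceq x'$, each differing coordinate raises the level, and
$$\Lambda(x')-\Lambda(x)\ge N/(8M)\ge150\sqrt{mN}.$$
By (8), the number of changes of codeword along a chain of typical points is at most
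$$\frac{12h\sqrt N}{150\sqrt{mN}}\le\frac{36}{150}\,k<k .$$

Give the value $f(z)$ to every point that is typical for $z$. This partial function is $(k-1)$-alternating. By Lemma 5.2, it agrees with $r\bmod2$ for a nondecreasing $r:E^N\to\{0,\dots,k\}$. The test $T=r\bmod2$ is $k$-alternating, and it equals $f(z)$ with probability at least $0.98$ under $P_z^N$. An algorithm simulating it computes $f(z)$ with probability at least $0.88$. By Lemma 6.1, it performs $\Omega(mM)=\Omega(\sqrt{mN})$ experiments. ∎

If $E$ consists of $m$ incomparable letters with $2\le m\le N$, then $\kappa_k(E)=m$ and the bound is $\Omega(\sqrt{mN})$. Theorems 4.2 and 4.3 are therefore optimal up to logarithmic factors in the worst case, even for one source and a procedure that outputs one bit.

## 7 Discussion

Our results reduce the number of calls to the source. They do not accelerate the classical computation that is later applied to the samples, and we have not bounded the gate complexity. The generator also uses one quantum register for each frequent value. It is natural to ask whether the histogram can be produced in total time $\widetilde O(\sqrt{ND_N(P)})$, given quantum random access memory.

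Two questions remain about the number of experiments. The first is whether the logarithmic factors can be removed from Theorem 4.2 at constant error, as [KO23] did for the mean. The second is whether a generator that is correct on all inputs must pay nearly $\sqrt{ND_N(P)}$ on some circuit for $P$ itself. Theorem 6.2 gives this only for a distribution within a constant factor of $P$.

## References

- [AGSV20] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. ICML 2020.
- [Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 2002.
- [AS19] S. Apers, A. Sarlette. Quantum fast-forwarding: Markov chains and graph property testing. *Quantum Inf. Comput.*, 2019.
- [BBCMW01] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.
- [BCLZ04] L. Brown, A. Carter, M. Low, C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.*, 2004.
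- [BCOST15] E. Blais, C. Canonne, I. Oliveira, R. Servedio, L.-Y. Tan. Learning circuits with few negations. RANDOM 2015.
- [Bel19] A. Belovs. Quantum algorithms for classical probability distributions. ESA 2019. arXiv:1904.02192.
- [BHMT02] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.
- [BHSW25] J. Blanchet, Y. Hamoudi, M. Szegedy, G. Wang. Quantum speedup of non-linear Monte Carlo problems. arXiv:2502.05094.
- [CGdW25] Y. Chen, A. Gilyén, R. de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. SODA 2025.
- [CHJ22] A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC 2022. arXiv:2111.09787.
- [CMZ26] Y. Chen, P. Ma, W. Zhong. Quantum statistical bootstrap. arXiv:2604.00951.
- [CYH15] G. Chiribella, Y. Yang, C. Huang. Universal superreplication of unitary gates. *Phys. Rev. Lett.*, 2015.
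- [DR98] D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Struct. Algorithms*, 1998.
- [DSS15] W. Dür, P. Sekatski, M. Skotiniotis. Deterministic superreplication of one-parameter unitary transformations. *Phys. Rev. Lett.*, 2015.
- [GAW19] A. Gilyén, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. SODA 2019.
- [GHTZ21] C. Guo, Z. Huang, Z. G. Tang, X. Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. COLT 2021. arXiv:1911.11936.
- [GHZ19] C. Guo, Z. Huang, X. Zhang. Settling the sample complexity of single-parameter revenue maximization. STOC 2019.
- [GK76] C. Greene, D. Kleitman. The structure of Sperner $k$-families. *J. Combin. Theory Ser. A*, 1976.
- [GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
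- [Ham21] Y. Hamoudi. Quantum sub-Gaussian mean estimator. ESA 2021.
- [Ham22] Y. Hamoudi. Preparing many copies of a quantum state in the black-box model. *Phys. Rev. A*, 2022.
- [HLŠ07] P. Høyer, T. Lee, R. Špalek. Negative weights make adversaries stronger. STOC 2007.
- [Jor05] S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.
- [Kim13] S. Kimmel. Quantum adversary (upper) bound. *Chicago J. Theoret. Comput. Sci.*, 2013.
- [KO23] R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. SODA 2023. arXiv:2208.07544.
- [LBP24] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv preprint, 2024.
- [LMRŠS11] T. Lee, R. Mittal, B. Reichardt, R. Špalek, M. Szegedy. Quantum query complexity of state conversion. FOCS 2011.
- [Mon15] A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*, 2015.
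- [NW99] A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. STOC 1999.
- [Ste89] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.
- [vA21] J. van Apeldoorn. Quantum probability oracles & multidimensional amplitude estimation. TQC 2021.

## A Auxiliary results

### A.1 Quantum algorithms

Below, $V$ is a unitary and $\Pi$ is a projector. A *use* is one application of $V$, $V^\dagger$ or $I-2\Pi$, possibly controlled.

**Theorem A.1** (Amplitude estimation, [BHMT02]). *With $O(\log(1/\delta)/\epsilon)$ uses, one can estimate $\|\Pi V|\mathbf 0\rangle\|$ within error $\epsilon$ with probability at least $1-\delta$.*

The next statement is the rank-one case of uniform singular value amplification.

**Theorem A.2** (Linear amplification, [GSLW19]). *Let $\gamma>1$ and suppose that $\gamma\|\Pi V|\mathbf 0\rangle\|\le1/2$. With $O(\gamma\log(\gamma/\epsilon))$ uses, one can implement a unitary $V'$ with an ancilla register such that*
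$$(\Pi\otimes|0\rangle\langle0|)\,V'|\mathbf 0\rangle|0\rangle=\gamma'\,\Pi V|\mathbf 0\rangle|0\rangle,\qquad|\gamma'/\gamma-1|\le\epsilon .$$

**Theorem A.3** (Phase conversion, [GAW19]; see [CHJ22, Lemma 2.11]). *Suppose that $V|u\rangle|\mathbf 0\rangle=|u\rangle|\psi_u\rangle$, where the last qubit of $|\psi_u\rangle$ equals $1$ with probability $p_u$. For $t\ge0$, with $O(t+\log(1/\epsilon))$ uses one can implement a unitary $|u\rangle|\mathbf 0\rangle\mapsto|u\rangle|\varphi_u\rangle$ such that $\big\||\varphi_u\rangle-e^{itp_u}|\mathbf 0\rangle\big\|\le\epsilon$ for all $u$.*

### A.2 Partial orders and query complexity

**Theorem A.4** (Greene–Kleitman, [GK76]). *For every finite partially ordered set and every integer $h\ge1$, there is a partition into chains for which $\sum_C\min\{|C|,h\}$ equals the largest size of a subset of height at most $h$.*

**Theorem A.5** (Query lower bounds). *Let $\mathrm Q$ denote the bounded-error quantum query complexity of partial Boolean functions.*

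*(a) [BBCMW01] Every $f$ is approximated within $1/3$ on its domain by a polynomial of degree at most $2\mathrm Q(f)$.*

*(b) [NW99, Amb02] Distinguishing Hamming weight $0$ from weight $1$ on $N$ bits takes $\Omega(\sqrt N)$ queries. Distinguishing weights $M-1$ and $M+1$ on $2M$ bits takes $\Omega(M)$ queries. Deciding which of two sets of $K$ positions contains the unique $1$ takes $\Omega(\sqrt K)$ queries.*

*(c) [HLŠ07, LMRŠS11, Kim13] Block composition satisfies $\mathrm Q(f\circ f')=\Omega(\mathrm Q(f)\,\mathrm Q(f'))$.*
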